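# An Alexandrov–Zeeman Theorem for Pseudomonotone Pairs with Regular Moving Cones

Claude

*Autonomous unpublished manuscript*

We ask when two vector optimization problems, with criteria $f,g$ and moving cones $C,D$, form a $(C,D)$-pseudomonotone pair. We assume that $f$ and $g$ are continuous mappings onto $\mathbb R^n$, $n\ge3$, with continuous right inverses, that $D$ is uniformly smooth, and that $C$ is regular. Regularity means that $C$ is continuous and that its bases are enlargements, about a common interior point, of members of a compact family of smooth convex bodies. Then, up to affine mappings, $g$ is obtained from $f$ by a twist, which rotates parallel hyperplanes through the Cayley transform of a pencil of skew-symmetric matrices. Every twist occurs, and for $n=3$ there is exactly one nonaffine twist up to affine equivalence. If, in addition, the cones $C(x)$ lie in one closed convex pointed cone or define a transitive relation, then $g$ is an affine function of $f$.

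*Key Words:* $(C,D)$-pseudomonotone pair; vector equilibrium problem; variable ordering structure; order isomorphism; Cayley transform.

## 1. INTRODUCTION

Let $K$ be a topological space and let $Y=\mathbb R^n$. A *moving cone* $C$ assigns to each $x\in K$ a closed convex cone $C(x)\ne Y$ with nonempty interior. Given $F\colon K\times K\to Y$ and $Z\subseteq K$, the vector equilibrium problem on $Z$ asks for

$$\bar x\in Z\quad\text{with}\quad F(\bar x,y)\notin-\operatorname{int}C(\bar x)\qquad\forall y\in Z.$$

In order to solve two such problems simultaneously, Konnov and Yao [1] called a pair $F,G$ *$(C,D)$-pseudomonotone* if, for all $x,y\in K$,

$$G(x,y)\notin-\operatorname{int}D(x)\ \Longrightarrow\ F(y,x)\notin\operatorname{int}C(x),$$

$$F(x,y)\notin-\operatorname{int}C(x)\ \Longrightarrow\ G(y,x)\notin\operatorname{int}D(x).$$

They proved, also for set-valued mappings, that under convexity, continuity, and compactness assumptions the two problems have the same nonempty solution set.

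How different can the two members of such a pair be? We consider the basic case of two maximization problems with variable ordering structures (see [2]):

$$F(x,y)=f(x)-f(y),\qquad G(x,y)=g(x)-g(y),\tag{1}$$

where $f,g\colon K\to Y$. The pair (1) is $(C,D)$-pseudomonotone exactly when

$$f(y)-f(x)\in\operatorname{int}C(x)\iff g(y)-g(x)\in\operatorname{int}D(x)\qquad\forall x,y\in K.\tag{2}$$

Equivalently, as two-point sets show, the problems have the same solutions on every $Z\subseteq K$. The obvious examples are those in which $g$ is an invertible affine function of $f$.

For constant cones, (2) leads to the classical study of order isomorphisms. These are affine for the Lorentz cone in dimension at least three, by the theorem of Alexandrov and Ovchinnikova [3] and Zeeman [4]. Alexandrov [5] extended this to pointed cones with no ray as a direct summand, and Artstein-Avidan and Slomka [6] completed the finite-dimensional description. Infinite-dimensional results are given in [7, 8], and further work on families of cones in [9, 10].

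A moving cone gives a relation that need be neither translation invariant nor transitive, and the classical conclusion fails even for elliptic cones. We shall see that the identity of $\mathbb R\times\mathbb C$ forms a pseudomonotone pair with

$$T_0(a,w)=\Bigl(a,\ \frac{1-ia}{1+ia}\,w\Bigr).\tag{3}$$

Our aim is to show that $T_0$ and its matrix analogues are the only exceptions when $n\ge3$, $C$ is regular, $D$ is uniformly smooth, and $f,g$ are continuous with continuous right inverses.

## 2. PRELIMINARIES

From now on $Y=\mathbb R\times\mathbb R^d$ with $d=n-1\ge2$, and $e=(1,0)$. The hyperplanes $\{a\}\times\mathbb R^d$ are called *horizontal*. A *smooth gauge* is a sublinear function on $\mathbb R^d$ that is positive and differentiable away from the origin. Gauges carry the topology of uniform convergence on the unit sphere.

**DEFINITION 2.1.** A moving cone $C$ is *regular* if

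$$C(x)=\{(a,w)\mid a\ge\gamma_x(w)\},\qquad\gamma_x=\varepsilon(x)\beta_x,$$

where $\gamma_x(w)$ is continuous in $(x,w)$, $0<\varepsilon(x)\le1$, and all $\beta_x$ belong to one compact set $\Gamma$ of smooth gauges. The convex body $E(x)=\{w\mid(1,w)\in C(x)\}$ is the *base* of $C(x)$.

Thus regular cones may open up towards a half-space, but their bases may not degenerate in shape. By compactness, there are $\lambda,\Lambda>0$ with

$$\lambda|w|\le\beta(w)\le\Lambda|w|\qquad\forall\beta\in\Gamma,\ w\in\mathbb R^d.$$

**DEFINITION 2.2.** (i) Sets $P_k$ *tend to* a closed half-space $H$ if each interior point of $H$ lies in $P_k$ for all large $k$, and each point outside $H$ lies in only finitely many $P_k$.

(ii) A moving cone $D$ is *uniformly smooth* if, whenever $z_k\in\partial D(x_k)$ and $|z_k|\to\infty$, some subsequence of $D(x_k)-z_k$ tends to a half-space.

*Remark 2.1.* (i) Suppose that $C$ is continuous, that each $C(x)$ is elliptic (a cone over an ellipsoid), and that $C_0\subseteq C(x)\subseteq C_1$ for two closed convex pointed cones with nonempty interiors. Choose linear coordinates with $e\in\operatorname{int}C_0$ and $a>0$ on $C_1\setminus\{0\}$. The bases are then ellipsoids lying between two fixed balls about the origin, so $C$ is regular.

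(ii) Circular cones with arbitrary axes and with apertures bounded away from zero are uniformly smooth. Indeed, $D(x_k)-z_k$ lies in a half-space whose boundary passes through $0$, and it contains a ball tangent there whose radius tends to infinity.

**LEMMA 2.1.** *Let $C$ be regular, let $x_k\in K$, and let $u_k\in\mathbb R^d$ satisfy $|u_k|\to\infty$. Put $P_k=C(x_k)-(\gamma_{x_k}(u_k),u_k)$. Along a subsequence, $\varepsilon(x_k)\to\varepsilon\ge0$, $\nabla\beta_{x_k}(u_k)\to\xi\ne0$, and*

(i) *the sets $P_k$ tend to $\{(a,w)\mid a\ge\varepsilon\langle\xi,w\rangle\}$;*

(ii) *their traces $\{w\mid(0,w)\in P_k\}$ tend to $\{w\mid\langle\xi,w\rangle\le0\}$.*

*In particular, $C$ is uniformly smooth.*

*Proof.* Write $\beta_k=\beta_{x_k}$. We may assume that $\varepsilon(x_k)\to\varepsilon$, $\beta_k\to\beta\in\Gamma$, and $u_k/|u_k|\to u$. Put $\xi=\nabla\beta(u)$. Then $\langle\xi,u\rangle=\beta(u)>0$.

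If $z_k\to u$, the vectors $\nabla\beta_k(z_k)$ are bounded by $\Lambda$, and every cluster point is a subgradient of $\beta$ at $u$. Hence they converge to $\xi$. Gradients of gauges are homogeneous of degree zero, so $\nabla\beta_k(u_k+w)\to\xi$ for each $w$. By convexity, $\Delta_k(w)=\beta_k(u_k+w)-\beta_k(u_k)$ satisfies

$$\langle\nabla\beta_k(u_k),w\rangle\le\Delta_k(w)\le\langle\nabla\beta_k(u_k+w),w\rangle.$$

Thus $\Delta_k(w)\to\langle\xi,w\rangle$. Since $P_k=\{(a,w)\mid a\ge\varepsilon(x_k)\Delta_k(w)\}$, both (i) and (ii) follow.

Finally, boundary points of $C(x)$ have the form $(\gamma_x(u),u)$ with $\gamma_x(u)\le\Lambda|u|$. This gives the last assertion. ∎

For a constant cone, one obtains any prescribed normal $\xi$ by translating the cone. For a moving cone we use a fixed point theorem instead.

**THEOREM 2.1** (Kakutani [11]). *A set-valued mapping of a nonempty compact convex subset of $\mathbb R^n$ into itself, with closed graph and nonempty convex values, has a fixed point.*

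**LEMMA 2.2.** *Let $K=Y$, let $C$ be regular, and put $P(x)=x+C(x)$. For each $y\in Y$ and each unit vector $\nu\in\mathbb R^d$ there are $c\ge0$ and points $x_k$ with $|x_k|\to\infty$ and $y\in\partial P(x_k)$ such that*

(i) *the sets $P(x_k)-y$ tend to $\{(a,w)\mid a\ge c\langle\nu,w\rangle\}$;*

(ii) *their traces on $a=0$ tend to $\{w\mid\langle\nu,w\rangle\le0\}$.*

*Proof.* For an integer $k\ge1$, define

$$\Theta(x)=\{\,y-(\gamma_x(u),u)\mid u\text{ minimizes }\gamma_x\text{ subject to }\langle\nu,u\rangle=k\,\}.$$

The values are nonempty and convex, and the graph is closed. Each minimizer satisfies $\lambda|u|\le\beta_x(u)\le\beta_x(k\nu)\le\Lambda k$, so all values lie in one closed ball. Theorem 2.1 gives $x_k\in\Theta(x_k)$.

Thus $y-x_k=(\gamma_{x_k}(u_k),u_k)$, where $u_k$ is a minimizer and $|u_k|\ge k$. By minimality, $\nabla\beta_{x_k}(u_k)$ is a multiple of $\nu$. The multiple is positive, since the scalar product of this gradient with $u_k$ is $\beta_{x_k}(u_k)>0$. Now apply Lemma 2.1. ∎

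We turn to the exceptional mappings.

**DEFINITION 2.3.** Let $S_0,S_1$ be real skew-symmetric $d\times d$ matrices with $\ker S_1\subseteq\ker S_0$. Put

$$S(a)=S_0+aS_1,\qquad U(a)=(I-S(a))(I+S(a))^{-1}.$$

The mapping $T(a,w)=(a,U(a)w)$ is called a *twist*.

The Cayley transform $U(a)$ is orthogonal and determines $S(a)$. Hence $T$ is a diffeomorphism of $Y$, and it is affine exactly when $S_1=0$. We denote by $\pi$ the orthogonal projection onto $(\ker S_1)^\perp$. This subspace is the range of $S_1$ and is invariant under $S_0$ and $S_1$.

**LEMMA 2.3.** *Let $O(a)$, $a\in\mathbb R$, be a continuous family of orthogonal matrices with $O(a)(I+aA)=I+aB$ for some matrices $A,B$. Then $O(a)=O_0U(a)$, where $O_0$ is orthogonal and $U$ is as in Definition 2.3.*

*Proof.* Comparing coefficients in $(I+aA)^{\mathsf T}(I+aA)=(I+aB)^{\mathsf T}(I+aB)$, we find that $N=B-A$ is skew-symmetric and that $A^{\mathsf T}A=B^{\mathsf T}B$. Therefore

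$$B^{\mathsf T}N=(A^{\mathsf T}-B^{\mathsf T})A=NA,$$

so $\ker N$ is invariant under $A$. Since $(O(a)-I)(I+aA)=aN$, the matrix $O(a)$ is the identity on $\ker N$ for all but finitely many $a$, and by continuity for all $a$. It therefore preserves $V=(\ker N)^\perp$.

On $\ker N$ we take $S_0=S_1=0$ and $O_0=I$. On $V$ the hypothesis holds for the compressions of $A$ and $B$, whose difference $N|_V$ is invertible. So we may assume that $N$ is invertible.

As $|Az|=|Bz|$ for all $z$, both $A$ and $B$ are then invertible, and $W=AB^{-1}$ is orthogonal. Moreover, $I-W=NB^{-1}$ is invertible. The orthogonal matrix $U(a)=-WO(a)$ satisfies

$$(I+U(a))(I+aA)=I-W,\qquad(I-U(a))(I+aA)=I+W+2aA.$$

Hence $I+U(a)$ is invertible, and $U(a)$ is the Cayley transform of the skew-symmetric matrix

$$S(a)=(I-U(a))(I+U(a))^{-1}=(I+W+2aA)(I-W)^{-1}.$$

This matrix is affine in $a$, with invertible leading coefficient. ∎

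**LEMMA 2.4.** *Let $T$ be a twist and $p=(s,w)\in Y$. Let $E\subset\mathbb R^d$ be a convex body with centroid $v$, and put $C_E=\{(t,tu)\mid t\ge0,\ u\in E\}$. Then $T(p+C_E)-T(p)$ is a cone if and only if*

$$\pi v=S_1(I+S(s))^{-1}w\tag{4}$$

*and*

$$U(a)(E-v)=U(s)(E-v)\qquad\forall a\ge s.\tag{5}$$

*Proof.* Put $\ell(a)=U(a)(w+(a-s)v)$. The set in question is a cone exactly when its rescaled section

$$\frac{\ell(a)-\ell(s)}{a-s}+U(a)(E-v)$$

is independent of $a>s$. The first term is the centroid of this section. So the condition is that (5) holds and $\ell$ is affine on $[s,\infty)$.

Since $I+U(a)=2(I+S(a))^{-1}$, the function $\ell$ is affine exactly when

$$w+(a-s)v=(I+S(a))(z+(a-s)z_1)\qquad\forall a\ge s$$

for some $z,z_1$. Comparing powers of $a-s$ and using $\ker S_1\subseteq\ker S_0$, we obtain $z=(I+S(s))^{-1}w$, $S_1z_1=0$, and $v=S_1z+z_1$. Such $z_1$ exists exactly when (4) holds. ∎

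## 3. CLASSIFICATION RESULTS FOR PSEUDOMONOTONE PAIRS

Our principal theorem is the following.

**THEOREM 3.1.** *Let $n\ge3$, and let $f,g\colon K\to Y$ be continuous mappings with continuous right inverses. Let $C$ be regular and $D$ uniformly smooth. If the pair (1) is $(C,D)$-pseudomonotone, then*

$$g=\Psi\circ T\circ\Phi\circ f,$$

*where $T$ is a twist, $\Psi$ is an affine bijection of $Y$, and $\Phi$ is a linear bijection of $Y$ preserving the first coordinate.*

*Proof.* The argument has five steps.

(i) *There is a homeomorphism $h$ of $Y$ with $g=h\circ f$.*

Let $\sigma,\sigma'$ be continuous right inverses of $f,g$. Suppose that $g(y)=g(y')$. For $\delta>0$ and $x=\sigma(f(y)-\delta e)$, two applications of (2) give $f(y')-f(y)+\delta e\in C(x)$. Letting $\delta\to0$, we get $f(y')-f(y)\in C(\sigma(f(y)))$. The same holds with $y$ and $y'$ interchanged. Nonzero vectors of the cones $C(x)$ have positive first coordinate, so $f(y)=f(y')$.

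Consequently, $h=g\circ\sigma$ and $h'=f\circ\sigma'$ satisfy $h'\circ g=f$ and $h'\circ h=\mathrm{id}$. The set $h(Y)=\{q\mid h(h'(q))=q\}$ is closed, and it is open by invariance of domain. Hence $h$ is a homeomorphism of $Y$ with inverse $h'$, and $g=h\circ f$.

Replacing $C,D$ by $C\circ\sigma,D\circ\sigma$, we may assume that $K=Y$, $f=\mathrm{id}$, and $g=h$. With $P(x)=x+C(x)$, taking closures in (2) gives

$$h(P(x))=h(x)+D(x)\qquad\forall x\in Y.\tag{6}$$

(ii) *The image of each horizontal hyperplane $\Pi$ is a hyperplane.*

Fix $y\in\Pi$ and a unit vector $\nu$, and take $c$ and $x_k$ from Lemma 2.2. The sets $P(x_k)$ tend to a half-space $H$ with boundary

$$L(y,\nu)=y+\{(a,w)\mid a=c\langle\nu,w\rangle\}.$$

Since $h$ is a homeomorphism, $z_k=h(y)-h(x_k)$ lies in $\partial D(x_k)$, and $|z_k|\to\infty$. By uniform smoothness, a subsequence of $h(P(x_k))=h(y)+D(x_k)-z_k$ tends to a half-space $H'$. It follows that $h(\operatorname{int}H)\subseteq H'$ and $h^{-1}(\operatorname{int}H')\subseteq H$. Thus $h(H)=H'$, and $h(L(y,\nu))$ is a hyperplane.

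If $c=0$ for some $y$ and $\nu$, then $L(y,\nu)=\Pi$ and we are done. Otherwise, for all $y\in\Pi$ and all $\nu$,

$$L(y,\nu)\cap L(y,-\nu)=y+\{(0,w)\mid\langle\nu,w\rangle=0\}.$$

Since $d\ge2$, each line in $\Pi$ is an intersection of such sets, so its image is an affine subspace. Hence $h(\Pi)$ contains the line through any two of its points. It is an affine subspace that separates $Y$, and so it is a hyperplane.

(iii) *The restriction of $h$ to each horizontal hyperplane $\Pi$ is affine.*

Let $p,q\in\Pi$, and suppose that $h(r)\in[h(p),h(q)]$. By Step (ii), $r\in\Pi$. If $r\notin[p,q]$, separate $r$ strictly from $[p,q]$ within $\Pi$. Lemma 2.2(ii) then gives a set $P(x_k)$ containing $p$ and $q$ but not $r$. This contradicts the convexity of $h(P(x_k))$.

Thus $h^{-1}([h(p),h(q)])\subseteq[p,q]$, and equality holds by connectedness. So $h|_\Pi$ maps lines onto lines. By the fundamental theorem of affine geometry (see [12]), a bijection between real affine spaces of dimension $d\ge2$ with this property is affine.

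(iv) *After composition with an affine bijection, $h$ preserves the first coordinate.*

The images of the horizontal hyperplanes are disjoint, hence parallel. Composing $h$ with a linear bijection and changing $D$ accordingly, we obtain

$$h(a,w)=(\alpha(a),\,M(a)w+m(a)).$$

Here $\alpha$ is an increasing homeomorphism of $\mathbb R$, the functions $M$ and $m$ are continuous, and each $M(a)$ is invertible. Put $E'(x)=\{u\mid(1,u)\in D(x)\}$. For $x=(s,w)$ and $a>s$, taking horizontal sections in (6) gives

$$M(a)\bigl(w+(a-s)E(x)\bigr)+m(a)=M(s)w+m(s)+(\alpha(a)-\alpha(s))E'(x).\tag{7}$$

In particular, $E'(x)$ is a convex body. Comparing volumes with $w=0$, we get

$$\alpha(a)-\alpha(s)=\theta(s)\,|\det M(a)|^{1/d}(a-s)$$

for some $\theta(s)>0$. Therefore, for $s<s'<a$,

$$\frac{\alpha(a)-\alpha(s')}{\alpha(a)-\alpha(s)}=\frac{\theta(s')}{\theta(s)}\cdot\frac{a-s'}{a-s}.$$

Letting $a\to\infty$ shows that $\theta(s')=\theta(s)$. Any three points of the graph of $\alpha$ are now collinear. Thus $\alpha$ is affine, and we may assume that $\alpha(a)=a$.

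(v) *The mapping $h$ has the required form.*

Let $v,v'$ be the centroids of $E(x),E'(x)$. Equation (7) splits into

$$M(a)(w+(a-s)v)+m(a)=M(s)w+m(s)+(a-s)v',\tag{8}$$

$$M(a)(E(x)-v)=E'(x)-v'.\tag{9}$$

Fix $s$. The triples $(w,v,v')\in\mathbb R^{3d}$ that satisfy (8) for all $a>s$ form an affine subspace, and every $w$ occurs in such a triple. This subspace therefore contains the graph of an affine mapping $w\mapsto(Aw+v_0,\,A'w+v_0')$. Hence, for $a>s$,

$$\begin{aligned}M(a)(I+(a-s)A)&=M(s)+(a-s)A',\\ m(a)+(a-s)M(a)v_0&=m(s)+(a-s)v_0'.\end{aligned}\tag{10}$$

The polynomial $\det(I+(a-s)A)$ is not identically zero. So the continuous functions $M$ and $m$ are rational on $(s,\infty)$. Since $s$ is arbitrary, they are rational on $\mathbb R$, and (10) holds for all real $a$.

Now take $s=0$. Let $Q$ be the covariance matrix of the uniform distribution on $E(0)$, and put $R=Q^{1/2}$. By (9), the matrix $M(a)QM(a)^{\mathsf T}$ is constant for $a>0$, hence for all $a$. Thus

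$$O(a)=R^{-1}M(0)^{-1}M(a)R$$

is orthogonal. From (10) we obtain

$$O(a)(I+aR^{-1}AR)=I+aR^{-1}M(0)^{-1}A'R$$

and

$$h(a,Rw+av_0)=\bigl(a,\ M(0)R\,O(a)w+m(0)+av_0'\bigr).$$

Lemma 2.3 gives $O(a)=O_0U(a)$. The last identity is then the required factorization, with $\Phi^{-1}(a,w)=(a,Rw+av_0)$. ∎

No twist can be omitted from the conclusion.

**THEOREM 3.2.** *Let $T$ be a twist, and let $K=Y$, $f=\mathrm{id}$, $g=T$. For $x=(s,w)$ put $v(x)=S_1(I+S(s))^{-1}w$. For any positive function $\rho$, define*

$$\begin{aligned}C(x)&=\{(t,u)\mid|u-tv(x)|\le\rho(x)t\},\\ D(x)&=\{(t,u)\mid|u+tv(x)|\le\rho(x)t\}.\end{aligned}\tag{11}$$

*Then the pair (1) is $(C,D)$-pseudomonotone. If $\rho=2(1+|v|^2)^{1/2}$, both $C$ and $D$ are regular, and hence uniformly smooth.*

*Proof.* Let $y=(a,w_1)$, $t=a-s$, and $z=(I+S(s))^{-1}w$. Then

$$w+tv(x)=(I+S(a))z,\qquad U(s)w-tv(x)=(I-S(a))z.$$

Consequently,

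$$U(a)w_1-U(s)w+tv(x)=U(a)\bigl(w_1-w-tv(x)\bigr).$$

Since $U(a)$ is orthogonal, (2) follows.

For the stated $\rho$, each base is $\rho(x)$ times a unit ball whose center has norm at most $1/2$. Definition 2.1 is therefore satisfied with $\varepsilon=1/\rho$. ∎

We next give conditions that restore the classical conclusion. Write $x\prec y$ if $f(y)-f(x)\in\operatorname{int}C(x)$.

**COROLLARY 3.1.** *Let all assumptions of Theorem 3.1 hold. Then $g$ is an invertible affine function of $f$ in each of the following cases:*

(i) *all $C(x)$ lie in one closed convex pointed cone;*

(ii) *the relation $\prec$ is transitive;*

(iii) *some base $E(x)$ has only finitely many affine symmetries.*

*Proof.* Suppose that $S_1\ne0$. Absorbing $\Phi$ and $\Psi$ into the data, we may assume that $g=T\circ f$. This changes all bases by one affine bijection of $\mathbb R^d$. As $f$ is onto, (2) gives $T(f(x)+C(x))=g(x)+D(x)$ for every $x\in K$. By Lemma 2.4, the base $E(x)$ and its centroid $v(x)$ satisfy (4) and (5) with $(s,w)=f(x)$.

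In case (i) we have $\inf\varepsilon>0$, since otherwise the pointed cone would contain a half-space. So the bases are uniformly bounded. But the right side of (4) is unbounded in $w$.

In case (ii), regularity gives $r>0$ such that every $E(x)$ contains the ball of radius $r$ about $v(x)$. Choose $x_0$ with $f(x_0)=0$. For $b\in\operatorname{int}E(x_0)$ and $t>0$, choose $y_t$ with $f(y_t)=(t,tb)$. Then $x_0\prec y_t$, and transitivity gives $f(y_t)+C(y_t)\subseteq C(x_0)$. Passing to recession cones, we get $E(y_t)\subseteq E(x_0)$. By (4),

$$\pi v(y_t)=tS_1(I+S_0+tS_1)^{-1}b\longrightarrow\pi b\qquad(t\to\infty).$$

So $\pi E(x_0)$ contains the ball of radius $r$ about $\pi b$ in the range of $\pi$. This is impossible when $\pi b$ is close to the relative boundary of $\pi E(x_0)$.

In case (iii), condition (5) provides infinitely many symmetries $U(s)^{-1}U(a)$ of $E(x)-v(x)$, which is again a contradiction. ∎

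For three criteria, both the mappings and the cones have an explicit form.

**COROLLARY 3.2.** *Let all assumptions of Theorem 3.1 hold with $n=3$, and suppose that $g$ is not an affine function of $f$. In suitable affine coordinates on the two target spaces, $g=T_0\circ f$, where $T_0$ is given by (3). The cones have the form (11) with some $\rho(x)>0$ and*

$$v(x)=\frac{iw}{1+is},\qquad(s,w)=f(x).$$

*In particular, all of them are elliptic.*

*Proof.* Reduce to $g=T\circ f$ as above. Identify $\mathbb R^2$ with $\mathbb C$ so that $S(a)$ is multiplication by $i(s_0+s_1a)$ with $s_1>0$. Taking $s_0+s_1a$ as the new first coordinate turns $T$ into $T_0$.

By (4), the centroid of $E(x)$ is the stated $v(x)$. By (5), the body $E(x)-v(x)$ is invariant under an arc of rotations, hence under all rotations. It is therefore a disc. The computation in Theorem 3.2 then determines $D(x)$. ∎

Theorem 3.1 and Corollary 3.1(i) fail for general continuous fields of elliptic cones.

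*Example 3.1.* On $K=\mathbb R^3$ let $f=\mathrm{id}$ and

$$g(a,b,c)=(a,\ b+a^2,\ c+2ab+a^3).$$

An increment $(t,u,r)$ at $x=(a,b,c)$ produces the increment $(t,u',r')$ of $g$, where

$$u'=u+2at+t^2,\qquad r'=r+2(au+bt+tu)+3a^2t+3at^2+t^3.$$

Expansion gives

$$tr'-(u'-at/2)^2=tr-(u+at/2)^2+(a^2+2b)t^2.$$

Hence (2) holds for the elliptic cones

$$C(x)=\{t,r\ge0,\ \ tr\ge(u+at/2)^2+(1+a^2+b^2)t^2\},$$

$$D(x)=\{t,r\ge0,\ \ tr\ge(u-at/2)^2+(2a^2+(1+b)^2)t^2\}.$$

All of them lie in the pointed cone $\{t,r\ge0,\ 2tr\ge u^2\}$, but they become arbitrarily thin. The homeomorphism $g$ is not affinely equivalent to a twist. Indeed, a polynomial twist has a bounded polynomial $U(a)$ and is therefore affine.

*Remark 3.1.* (i) For $n=4$ a nonzero $S_1$ has rank two, so again there is only one nonaffine twist up to affine equivalence. For $n\ge5$ there are uncountably many. To see this, take $S(a)=ia\oplus i\mu a\oplus0$ with $\mu>1$. The complexified twist has its poles on the hyperplanes $a=\pm i$ and $a=\pm i/\mu$, so $\mu$ is invariant under real affine equivalence.

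(ii) If $K=Y$, $f=\mathrm{id}$, and $g$ is a bijection, the continuity assumptions on $g$ may be replaced by openness of the sets $g(\{x\mid x\prec y\})$. This is the openness hypothesis of [1, Theorem 3.1], read in the coordinates $g$. Indeed, the sets $\{z\mid x-\delta e\prec z\prec x+\delta e\}$ contain $x$, shrink to $x$ as $\delta\to0$, and have open images. So $g^{-1}$ is continuous, and invariance of domain applies.

(iii) The constant cones $C=D=\mathbb R^n_+$ and the mapping $(x_i)\mapsto(x_i^3)$ show that neither smoothness nor the restriction $n\ge3$ can simply be dropped.

*Remark 3.2.* (i) The results in [3–8] concern constant cones. Corollary 3.1 and Remark 3.1(ii) recover the Alexandrov–Zeeman theorem for the open Lorentz cone and allow both cones to move. They do not cover the nonsmooth or infinite-dimensional cones treated in [5–8].

(ii) The idea of allowing cones that are not translates of one another goes back to Alexandrov's school; see [9] and the survey [10]. We have not been able to consult those texts, and special cases of Corollary 3.1, such as constant $C$ or transitive $\prec$, may overlap with that work. We know of no earlier result containing Theorem 3.1 or Theorem 3.2.

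(iii) Passing from distant cones to hyperplanes and intersecting these is a classical route to the Alexandrov–Zeeman theorem. Here the required cones have to be found by a fixed point argument. Moreover, the limiting hyperplanes may all be parallel, which leaves room for twists. The lines $a\mapsto(a,(1+ia)z)$, $z\in\mathbb C$, along which the cones of Corollary 3.2 are centered, form the familiar Hopf fibration of $\mathbb R^3$ by skew lines; see [13].
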